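# Differentially Private Top-k Selection from a Population with a Gap Is All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability lets a private mechanism release the $k$ most frequent elements at a cost independent of $k$, provided the observed counts have a gap. We ask what happens when the gap is only in the population, and only most of the top-$k$ is wanted. Let $\mathcal E$ be the expected number of mistakes of the best non-private count threshold on $n$ users and $d$ elements. For $\varepsilon\le1$, frequencies bounded away from 0 and 1, and mild conditions on the other parameters, we prove that the best proportion of the top-$k$ recoverable under $(\varepsilon,\delta)$-differential privacy is
$$\min\{1,\;k/d+\varepsilon^2n/\mathcal E\}$$
up to a factor $d^{o(1)}$. A vanishing fraction of unavoidable mistakes can therefore reduce every private mechanism to random guessing. For fixed frequencies, beating chance with privacy takes as many users as exact recovery without privacy, including the leading constant. The lower bound is a fingerprinting argument that works for two-point priors, and the matching algorithm works on an unknown domain.

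## 1 INTRODUCTION

An analyst who asks for the most popular products or locations usually cares about a population, of which the available users are a sample. She will also usually accept a list that is mostly right. Under Differential Privacy (DP) [1], even this requires about $\sqrt k\log d$ users in general [2].

Carvalho, Wang, Gondara and Miao [3] avoid the factor $\sqrt k$ on favorable data. Their Top Stable algorithm, **TS**, finds a large gap between two consecutive sorted counts and releases the unordered set above it. They evaluate the output by $\mathcal P$, the proportion of the top-$k$ returned.

The test and the metric ask for different things. The metric tolerates many misplaced elements, while a handful of elements can close the gap. Suppose that $k$ elements have frequency 0.6 in the population and another $k$ have frequency 0.4. Without privacy, 260 users give $\mathbb E\mathcal P\ge0.99$ for every $k$. The counts, however, only separate at about $49\ln k$ users. **Is a gap in the population enough to make the cost of privacy independent of $k$?**

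We show that it is not. In this example, as $k\to\infty$, no mechanism with constant $\varepsilon$ and $\delta=o(1/n)$ reaches even $\mathbb E\mathcal P=0.51$ with $48\ln k$ users. With $50\ln k$ users, a private mechanism returns the exact set.

### 1.1 CONTRIBUTIONS

Our main result, Theorem 6.1, is the formula in the abstract, extended to large $\varepsilon$. Accuracy without privacy is governed by the *fraction* of mistakes, $\mathcal E/k$. Accuracy with privacy is governed by their *number*, which must be at most about $\varepsilon^2n$.

The main technical step is a lower bound for arbitrary mechanisms, including those that know the domain and read whole records (Theorem 5.3). It rests on an inequality, valid for any prior on the frequencies, that limits how fast the probability of selecting an element can change with its count.

We match the bound with an algorithm that reads only the largest $\lfloor5k/4\rfloor+1$ counts. Together, the bounds give sharp thresholds for both strong and weak signals (Corollaries 6.2 and 6.3). On an open region of parameters, our algorithm has $\mathcal P\to1$, while **TS** and the methods of [4, 5] have $\mathcal P\to0$.

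### 1.2 RELATED WORK

The Limited Domain procedure (LD) of Durfee and Rogers [4] selects elements one at a time and needs a margin that grows as $\sqrt k$. **TS** and the StableTopK method of Zhu and Wang [5] use stability tests [6, 7] instead, and need an empty interval of counts.

The closest lower bounds are those of Steinke and Ullman [2] and Bafna and Ullman [8], which build on fingerprinting [9, 10]. They draw the frequencies from a beta distribution or set them all equal, so their populations have no gap. Their polynomial bounds cannot hold under a constant gap, where stability needs only $O(\log d)$ users. We keep their strategy of correlating the output with each record, but use a different score. The way we sum it across counts is modeled on effective resistance for reversible Markov chains [11].

Without privacy, the thresholds for almost full and for exact recovery are well understood [12, 13], and $\mathcal E$ is the Hamming risk studied in [13]. Butucea, Dubois and Saumard [14] treat both goals under local privacy. Gu and Cai [15] give minimax rates for exact support recovery in regression under central privacy. To our knowledge, no earlier work locates the threshold for partial recovery of a separated top-$k$ under approximate central DP.

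Our algorithm uses known ideas, in particular paying only for queries near a threshold [16, 17, 18]. We combine this with a private choice of a window of ranks and with random thinning of the elements.

## 2 PRELIMINARIES

### 2.1 DIFFERENTIAL PRIVACY

A dataset $D$ consists of records $x_1,\dots,x_n\in\{0,1\}^d$. Element $i$ has count $c_i=\sum_u x_{ui}$. The sorted counts are $h_1\ge h_2\ge\cdots$, with ties broken in a fixed order and $h_j=0$ for $j>d$. Neighboring datasets differ by adding or removing one record.

**Definition 2.1** ([1]). *Two distributions are $(\varepsilon,\delta)$-close if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on any two neighbors are $(\varepsilon,\delta)$-close.*

We write $\bar\varepsilon=\min\{\varepsilon,\varepsilon^2\}$, and use two standard results.

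**Lemma 2.2** ([19], Propositions 1.3 and 1.6). *If $\|y-y'\|_2^2\le2z\sigma^2$, then $N(y,\sigma^2I)$ and $N(y',\sigma^2I)$ are $(z+2\sqrt{z\ln(1/\delta)},\delta)$-close.*

**Lemma 2.3** ([20], Theorem 3.20). *For any $\delta'>0$, a composition of $T$ mechanisms that are each $(\varepsilon,\delta)$-DP is $(\varepsilon\sqrt{2T\ln(1/\delta')}+T\varepsilon(e^\varepsilon-1),\,T\delta+\delta')$-DP.*

### 2.2 POPULATIONS WITH A GAP

Let $d\ge3$, $1\le k\le d/2$, $0<q<p<1$ and $\Delta=p-q$.

**Definition 2.4.** *A distribution on $\{0,1\}^d$ is a $(p,q)$-population if the elements of some $k$-set $S^*$ have frequency at least $p$ and all others have frequency at most $q$. Elements may be arbitrarily correlated. In the **planted population**, $S^*$ is uniformly random and, given $S^*$, the elements are independent with frequencies exactly $p$ and $q$.*

Users are drawn independently from the population. A mechanism outputs a set $S$ with $|S|\le k$ and scores $\mathcal P=|S\cap S^*|/k$. Privacy is always required on all datasets.

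The expected number of mistakes of the best count threshold is
$$\mathcal E=\min_{t\in\mathbb Z}\Big\{k\Pr[\mathrm{Bin}(n,p)<t]+(d-k)\Pr[\mathrm{Bin}(n,q)\ge t]\Big\}.\tag{1}$$
We have $\mathcal E\le k$, and $\mathcal E\le de^{-n\Delta^2/2}$ by Hoeffding's inequality. For integers $t$ and $g\ge0$, define
$$Y_{t,g}=|\{i\in S^*:c_i<t+g\}|+|\{i\notin S^*:c_i\ge t-g\}|.$$

**Lemma 2.5.** *At most $Y_{t,g}$ of the $k$ elements with the largest counts lie outside $S^*$.*

*Proof.* If all such elements have count at least $t-g$, the second term counts them. Otherwise the $k$ largest include every element of $S^*$ with count at least $t+g$, and the first term bounds the number of remaining places. □

Hence $\mathbb E\mathcal P\ge1-\mathcal E/k$ is achievable without privacy.

Let $b_{n,\theta}$ and $F_\theta$ be the mass function and distribution function of $X\sim\mathrm{Bin}(n,\theta)$. For $0\le j<n$ we use the classical identities
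$$(j+1)\,b_{n,\theta}(j+1)=n\theta\,b_{n-1,\theta}(j),\qquad(n-j)\,b_{n,\theta}(j)=n(1-\theta)\,b_{n-1,\theta}(j),\tag{2}$$
$$\mathbb E\big[(n\theta-X)\mathbf 1\{X\le j\}\big]=n\theta(1-\theta)\,b_{n-1,\theta}(j).\tag{3}$$

## 3 PRIVATE TOP-K SELECTION ACROSS A WIDE GAP

We replace the gap $h_k-h_{k+1}$ by the *wide gap* $h_{k-m}-h_{k+m+1}$. Only the $2m$ elements inside it need protection. If there are too many of them for its width, we first keep each element with some probability $\tau$.

For an integer $r\ge1$ and $0<\delta<1$, set
$$\sigma_r^2=16r\ln(5/\delta)/\bar\varepsilon,\qquad w_r=1+\sigma_r\sqrt{2\ln(10r/\delta)}.$$
Let $\mathcal N_r$ be $N(0,\sigma_r^2)$ clipped to $[-w_r,w_r]$. Put $w_0=0$, and let $\mathcal N_0$ be the constant 0.

---

**Algorithm 1** **WG**$(D,k,\varepsilon,\delta)$: Wide Gap selection

1. Let $\mathcal J=\{0\}\cup\{2^j:j\ge0,\ 2^j\le k/4\}$ and $J=2|\mathcal J|$.
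2. For each $m\in\mathcal J$, draw fresh $\xi,\xi'\sim\mathcal N_J$ and set
$$\mathrm{hi}_m=h_{k-m}-w_J-1+\xi,\qquad\mathrm{lo}_m=h_{k+m+1}+w_J+1+\xi'.$$
3. Let $r_m$ be the largest $r\in\{0,\dots,2m\}$ with $2w_r<\mathrm{hi}_m-\mathrm{lo}_m$, if one exists. Set $\tau_m=1$ if $r_m=2m$, set $\tau_m=r_m/(12m)$ if $\log_2(5/\delta)\le r_m<2m$, and set $\tau_m=0$ in all other cases.
4. Choose the smallest $m$ that maximizes $\tau_m$. If $\tau_m=0$, output $\emptyset$ and stop.
5. Keep each element independently with probability $\tau_m$. A kept element $i$ *passes* if $c_i+\xi_i>(\mathrm{hi}_m+\mathrm{lo}_m)/2$, with fresh $\xi_i\sim\mathcal N_{r_m}$.
6. Output the passing elements, or a random $k$ of them if there are more than $k$.

---

Since the noise is bounded, we always have
$$\mathrm{hi}_m\le h_{k-m}-1,\qquad\mathrm{lo}_m\ge h_{k+m+1}+1.\tag{4}$$
Thus kept elements of rank at most $k-m$ always pass, and elements of rank greater than $k+m$ never do. The latter need not be examined in Line 5, so **WG** needs no knowledge of the domain, or of $p$ and $q$. For $m=0$ it is a stability test at rank $k$.

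**Lemma 3.1.** *Let $y,y'$ have at most $r$ coordinates, with $\|y-y'\|_\infty\le1$. Adding independent $\mathcal N_r$ noise to each coordinate gives $(\varepsilon/2,2\delta/5)$-close distributions.*

*Proof.* Without clipping, Lemma 2.2 with $z=\bar\varepsilon/(32\ln(5/\delta))$ gives $(\varepsilon/2,\delta/5)$-closeness, because $\bar\varepsilon/32+2\sqrt{\bar\varepsilon/32}\le\varepsilon/2$. On the open cube of radius $w_r-1$ around $y$, both clipped distributions agree with their unclipped versions. The one centered at $y$ has mass at most $\delta/5$ outside this cube. This proves one direction, and the other is symmetric. □

**Theorem 3.2.** **WG** *is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix neighbors $D,D'$. Each sorted count changes by at most 1, so the vector $\omega$ produced in Line 2 is $(\varepsilon/2,2\delta/5)$-DP. Lines 3 and 4 depend only on $\omega$.

Fix a value of $\omega$ that is possible under $D$ and has $\tau_m>0$. Run Lines 5 and 6 with this value on each dataset, over the whole domain. By (4), the first $k-m$ elements of $D$ have count at least $\mathrm{hi}_m$ in both datasets. Those after rank $k+m$ have count at most $\mathrm{lo}_m$ in both. So only the other $2m$ elements can behave differently.

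At most $r_m$ of these are kept, except with probability $\delta/5$. This is immediate if $\tau_m=1$. Otherwise the number kept has mean $r_m/6$, and the Chernoff bound gives failure probability at most $2^{-r_m}\le\delta/5$.

Let $f(\omega)$ and $f'(\omega)$ be the probabilities of a fixed output event on $D$ and $D'$. Conditioning on the kept set and applying Lemma 3.1 gives
$$f(\omega)\le\min\{1,e^{\varepsilon/2}f'(\omega)\}+3\delta/5.$$
This also holds when $\tau_m=0$. Average over $\omega$ under $D$, and apply the privacy of $\omega$ to the minimum, which takes values in $[0,1]$. We obtain $\mathbb E_Df\le e^\varepsilon\,\mathbb E_{D'}f'+\delta$. □

## 4 UTILITY ANALYSIS

We first bound the utility on a fixed dataset.

**Theorem 4.1.** *Let $t$, $r\ge\log_2(5/\delta)$ and $g\ge w_r+2w_J+1$ be integers, and suppose $Y=Y_{t,g}\le k/8$.*

*(a) If $Y\le r/4$, then **WG** always misses at most $3Y$ elements of $S^*$.*

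*(b) If $Y>r/4$, then $\mathcal P\ge r/(96Y)$ with probability at least $1-e^{-r/48}$.*

*Proof.* Take $m\in\mathcal J$ with $Y\le m\le2Y$. Then $h_{k-m}\ge t+g$ and $h_{k+m+1}<t-g$, so
$$\mathrm{hi}_m-\mathrm{lo}_m>2g-4w_J-2\ge2w_r.$$
Hence $r_m\ge\min\{r,2m\}$. Let $\hat m$ be the value chosen in Line 4.

In case (a), $\tau_m=1$, so $\tau_{\hat m}=1$ and $\hat m\le2Y$. The output contains at least $k-\hat m$ of the $k$ elements with the largest counts, whether or not Line 6 truncates it. Lemma 2.5 gives the claim.

In case (b), $\tau_{\hat m}\ge r/(24Y)$. By Lemma 2.5, the first $k-\hat m$ elements include at least $k/2$ from $S^*$. The number of these that pass is binomial with mean at least $kr/(48Y)\ge r/6$. It is at least half its mean with probability at least $1-e^{-r/48}$. If Line 6 truncates, the output has at least $k-\hat m-Y\ge k/2$ elements of $S^*$, which also suffices. □

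Next we show that the margin $g$ is inexpensive.

**Lemma 4.2.** *Let $\kappa\le q<p\le1-\kappa$ and $\mathcal E\le k/4$, and let $t$ attain (1). In every $(p,q)$-population,*
$$\mathbb EY_{t,g}\le(\mathcal E+1/d)\exp\big(\kappa^{-2}g\sqrt{(\ln d)/n}\big).$$

*Proof.* By monotonicity, we may take the frequencies to be exactly $p$ and $q$. Both probabilities in (1) are at most $1/4$. A binomial median lies between the floor and the ceiling of the mean, so $t\ge\kappa n$ and $n-t+1\ge\kappa n$.

Let $X\sim\mathrm{Bin}(n,p)$, $t-1\le j<n$ and $F=F_p(j)$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\lambda\,\mathbb E[np-X\mid X\le j]\le\lambda^2n/8+\ln(1/F).$$
The conditional mean is therefore at most $\sqrt{(n/2)\ln(1/F)}$. By (2) and (3),
$$b_{n,p}(j+1)=\frac{F\;\mathbb E[np-X\mid X\le j]}{(j+1)(1-p)}\le\frac F{\kappa^2}\sqrt{\frac{\ln(1/F)}{2n}}\le\frac{\max\{F,d^{-2}\}}{\kappa^2}\sqrt{\frac{\ln d}n}.$$
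The last step uses that $F\sqrt{\ln(1/F)}$ is increasing on $(0,d^{-2}]$.

So each unit increase of $j$ multiplies $\max\{F_p(j),d^{-2}\}$ by at most $1+\kappa^{-2}\sqrt{(\ln d)/n}$. Apply this $g$ times. Do the same for $\mathrm{Bin}(n,1-q)$ with threshold $n-t+1$, and add the two bounds with weights $k$ and $d-k$. □

## 5 LIMITS FOR GENERAL MECHANISMS

In this section $\kappa\le q<p\le1-\kappa$ and $v=\kappa(1-\kappa)$.

If many elements have count $j$ or $j+1$, a private mechanism must select about the same fraction of both groups. Otherwise its output would reveal some user's entries on these elements. This constraint propagates through every well-populated count, and so links typical elements outside $S^*$ to typical elements inside it.

We prove this for any prior $\nu$ on $[q,p]$. Let $\theta\in[q,p]^d$ have a law whose density with respect to $\nu^{\otimes d}$ is at most $e^K$. Given $\theta$, draw $x_{ui}\sim\mathrm{Bernoulli}(\theta_i)$ independently. Define
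$$M_s=d\,\mathbb E_{\vartheta\sim\nu}\,b_{n,\vartheta}(s),\qquad W_j=d\,\mathbb E_{\vartheta\sim\nu}\,b_{n-1,\vartheta}(j),\qquad R(s,t)=\sum_{s\le j<t}\frac1{W_j}.$$
The *selection rate* of a set $S$ at count $s$ is $\rho_s=|\{i\in S:c_i=s\}|/M_s$.

**Lemma 5.1.** *Let $S=\mathcal M(D)$ for an $(\varepsilon,\delta)$-DP mechanism $\mathcal M$. Let $0<\beta<1$, $\Lambda=\varepsilon+\ln(4n^3/\beta)$ and $\Gamma=\sqrt{2\Lambda+\Delta^2K}$. With probability at least $1-\beta-n\delta$, for all $0\le s\le t\le n$,*
$$\big|\sqrt{\rho_t}-\sqrt{\rho_s}\big|\le\frac\Gamma v\sqrt{R(s,t)}.$$

*Proof.* Let $\mu_j\in[q,p]$ be the posterior mean under $\nu$ of a frequency, given $j$ ones among $n-1$ users. Averaging (2) over $\nu$ gives
$$(j+1)M_{j+1}=nW_j\mu_j,\qquad(n-j)M_j=nW_j(1-\mu_j).\tag{5}$$

Fix $s<t$. Put $a_j=1/(W_j\mu_j(1-\mu_j))$ for $s\le j<t$, and $a_j=0$ otherwise. Let $j(u,i)=c_i-x_{ui}$ be the count of $i$ in the dataset $D_{-u}$ without user $u$. Define
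$$Z_u=\sum_{i\in S}a_{j(u,i)}\big(x_{ui}-\mu_{j(u,i)}\big),\qquad U_u=\sum_{i\in S}a_{j(u,i)}^2.$$

*Step 1: privacy makes every score small.* First replace $S$ by $S'=\mathcal M(D_{-u})$. Split $Z_u$ into two sums according to
$$x_{ui}-\mu_{j(u,i)}=(x_{ui}-\theta_i)+(\theta_i-\mu_{j(u,i)}).$$

Given $(\theta,D_{-u},S')$, the weights are fixed and the first differences are independent and centered, with range 1. By Hoeffding's inequality, the first sum exceeds $\sqrt{\Lambda U_u/2}$ in absolute value with probability at most $2e^{-\Lambda}$.

Under $\nu^{\otimes d}$ and given $(D_{-u},S')$, the second differences are independent and centered, with range at most $\Delta$. The second sum therefore exceeds $\Delta\sqrt{(\Lambda+K)U_u/2}$ in absolute value with probability at most $2e^{-\Lambda-K}$. Under the actual law of $\theta$, this probability is at most $2e^{-\Lambda}$.

The two bounds add up to at most $\Gamma\sqrt{U_u}$. Hence the event that $|Z_u|>\Gamma\sqrt{U_u}$ for some pair $s<t$ has probability at most $4n^2e^{-\Lambda}$ for $S'$. For fixed $D$ this is an event about the output, so privacy bounds its probability for $S$ by $4n^2e^{\varepsilon-\Lambda}+\delta$. A union bound over users shows that, with probability at least $1-\beta-n\delta$,
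$$|Z_u|\le\Gamma\sqrt{U_u}\qquad\text{for all }u\text{ and all }s<t.\tag{6}$$

*Step 2: the scores telescope.* A pair $(u,i)$ has $j(u,i)=j$ in two cases. Either $c_i=j+1$ and $u$ is one of the $j+1$ users holding $i$, or $c_i=j$ and $u$ is one of the $n-j$ users not holding it. By (5),
$$\begin{aligned}\frac1n\sum_uZ_u&=\frac1n\sum_ja_j\Big[(j+1)M_{j+1}\rho_{j+1}(1-\mu_j)-(n-j)M_j\rho_j\mu_j\Big]\\&=\sum_{s\le j<t}(\rho_{j+1}-\rho_j)=\rho_t-\rho_s.\end{aligned}$$
The same count gives
$$\frac1n\sum_uU_u=\sum_ja_j^2W_j\big[\mu_j\rho_{j+1}+(1-\mu_j)\rho_j\big]\le\frac{R(s,t)}{v^2}\max_{s\le j\le t}\rho_j.$$
By (6) and Cauchy–Schwarz, for all $s\le t$,
$$|\rho_t-\rho_s|\le\frac\Gamma v\sqrt{R(s,t)\max_{s\le j\le t}\rho_j}.\tag{7}$$

*Step 3: removing the maximum.* Let $l$ maximize $\rho_j$ on $[s,t]$. We may assume $\rho_l>0$. Apply (7) to $[s,l]$ and divide by $\sqrt{\rho_l}+\sqrt{\rho_s}$. This gives
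$$0\le\sqrt{\rho_l}-\sqrt{\rho_s}\le(\Gamma/v)\sqrt{R(s,t)}.$$
Applying (7) to $[l,t]$ puts $\sqrt{\rho_l}-\sqrt{\rho_t}$ in the same interval, and the lemma follows. □

From now on, $\nu$ has mass $k/d$ at $p$ and the rest at $q$. The next lemma relates $R$ to the number of mistakes.

**Lemma 5.2.** *Couple $s\sim\mathrm{Bin}(n,q)$ and $t\sim\mathrm{Bin}(n,p)$ so that $s\le t$. Then $\mathbb ER(s,t)\le n(2+\ln n)/\mathcal E$.*

*Proof.* We have $\Pr[s\le j<t]=F_q(j)-F_p(j)$, which is at most both $1-F_p(j)$ and $F_q(j)$. We also have $\mathcal E\le kF_p(j)+(d-k)(1-F_q(j))$ and $W_j=k\,b_{n-1,p}(j)+(d-k)\,b_{n-1,q}(j)$. Therefore
$$\frac{\mathcal E\,\Pr[s\le j<t]}{W_j}\le\sum_{\vartheta\in\{p,q\}}\frac{F_\vartheta(j)(1-F_\vartheta(j))}{b_{n-1,\vartheta}(j)}.$$

By (3), the term for $\vartheta$ equals $n\vartheta(1-\vartheta)/G_j$, where, for $X\sim\mathrm{Bin}(n,\vartheta)$,
$$G_j=\mathbb E[X\mid X>j]-\mathbb E[X\mid X\le j]\ge\max\{j+1,n\vartheta\}-\min\{j,n\vartheta\}.$$
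At most one $j$ has $j<n\vartheta<j+1$, and it has $G_j\ge1$. Moving away from $n\vartheta$ on either side, the remaining lower bounds are at least $1,2,3,\dots$. Thus $\sum_j1/G_j\le3+2\ln n$. Sum over $j$ and use $\vartheta(1-\vartheta)\le1/4$. □

**Theorem 5.3.** *There is a constant $C$, depending only on $\kappa$, with the following property. Put*
$$\Phi=\left(\sqrt{\frac kd}+\sqrt{\frac{C(1+\bar\varepsilon n)\ln^3(nd)}{\mathcal E}}\right)^2,\qquad\varphi=n\delta\max\{1,\varepsilon^{-2}\}+\frac3d.$$
*On the planted population, every $(\varepsilon,\delta)$-DP mechanism satisfies $\mathbb E\mathcal P\le\Phi+\varphi$, and $\Pr[\mathcal P\ge x]\le\Phi/x+\varphi$ for all $x>0$.*

*Proof.* Taking $C\ge1$, we may assume $\mathcal E\ge1$, so that $n\Delta^2\le2\ln d$. Let $\ell=\ln(nd)$ and $T=\max\{1,\lfloor1/(\varepsilon^2\ell)\rfloor\}$.

Form $T$ independent copies of the planted instance, on disjoint blocks of $d$ elements and with the same $n$ users. Run the mechanism independently on each block, and let $S$ be the union of the outputs. The combined mechanism is $(\max\{\varepsilon,4\},\,T\delta+1/(nd))$-DP. This is trivial for $T=1$. For $T\ge2$ it follows from Lemma 2.3, since $T\varepsilon^2\ell\le1$.

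The frequencies have law $\nu^{\otimes Td}$, conditioned on each block containing exactly $k$ values $p$. Since $k$ is a mode of $\mathrm{Bin}(d,k/d)$, we can take $K=T\ln(d+1)$. Apply Lemma 5.1 to the $Td$ elements with $\beta=1/d$, and set
$$A_p=\sum_sb_{n,p}(s)\rho_s,\qquad A_q=\sum_sb_{n,q}(s)\rho_s.$$

Then $TkA_p+T(d-k)A_q=|S|\le Tk$, so $\min\{A_p,A_q\}\le k/d$. Passing to $T$ blocks divides $R$ by $T$. The triangle inequality in $L^2$, under the coupling of Lemma 5.2, therefore gives
$$\sqrt{A_p}\le\sqrt{\frac kd}+\big|\sqrt{A_p}-\sqrt{A_q}\big|\le\sqrt{\frac kd}+\frac\Gamma v\sqrt{\frac{n(2+\ln n)}{T\mathcal E}}.$$

Let $H$ be the number of elements of $S$ with frequency $p$. Under $\nu^{\otimes Td}$ and given $(D,S)$, it is a sum of independent Bernoulli variables with total mean $TkA_p$. Bernstein's inequality gives $\sqrt H\le\sqrt{TkA_p}+\sqrt\lambda$, except with probability $e^{-\lambda}$. Take $\lambda=K+\ln d$, so that the failure probability under the actual law is at most $1/d$.

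The average score of the blocks is $\bar{\mathcal P}=H/(Tk)$. Except with probability $nT\delta+3/d\le\varphi$, we have shown
$$\sqrt{\bar{\mathcal P}}\le\sqrt{\frac kd}+\frac1v\sqrt{\Big(\frac{2\Lambda}T+\Delta^2\ln(d+1)\Big)\frac{n(2+\ln n)}{\mathcal E}}+\sqrt{\frac{2\ln(d+1)}k}.\tag{8}$$
Here $\Lambda=O(\varepsilon+\ell)$ and $1/T\le2\min\{1,\varepsilon^2\ell\}$, so $\Lambda/T=O(\bar\varepsilon\ell^2)$. Together with $n\Delta^2\le2\ell$ and $\mathcal E\le k$, this gives $\bar{\mathcal P}\le\Phi$ for a suitable $C$.

On this event, at most a fraction $\Phi/x$ of the blocks score $x$ or more. Each block's score has the law of $\mathcal P$, so taking expectations proves both claims. □

Some restriction on $n\delta$ is necessary, because publishing each record with probability $\delta$ is $(0,\delta)$-DP.

## 6 THE TRANSITION

We now let $d\to\infty$, and write "w.h.p." for probability $1-o(1)$.

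### 6.1 OVERALL RESULTS

We assume
$$n,\ \varepsilon,\ 1/\delta\le d^{O(1)},\qquad n\delta=o(\min\{1,\varepsilon^2\}),\qquad\bar\varepsilon n\ge\ln^4\!\Big(\frac{\ln d}\delta\Big).\tag{9}$$
For example, these conditions hold for constant $\varepsilon$, $\delta=n^{-2}$ and $(\ln\ln d)^5\le n\le d^{O(1)}$.

**Theorem 6.1.** *Fix $\kappa,c>0$. Assume (9) and $\kappa\le q<p\le1-\kappa$, where $p$ and $q$ may vary with $d$.*

*(a) If $\mathcal E\le d^{-c}\min\{k,\bar\varepsilon n\}$, then on every $(p,q)$-population **WG** w.h.p. misses at most $d^{o(1)}(\mathcal E+1/d)$ elements of $S^*$. In particular, $\mathcal P\to1$.*

*(b) If $\mathcal E\ge d^c\,\bar\varepsilon n$, then on the planted population every $(\varepsilon,\delta)$-DP mechanism has $\mathbb E\mathcal P\le k/d+o(1)$.*

*(c) Suppose $\mathcal E\le d^{-c}k$, and let*
$$\mathcal P^*=\min\Big\{1,\ \frac kd+\frac{\bar\varepsilon n}{\mathcal E}\Big\}.$$
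*Some $(\varepsilon,\delta)$-DP mechanism has $\mathcal P\ge d^{-o(1)}\mathcal P^*$ w.h.p. on every $(p,q)$-population. Every such mechanism has $\mathcal P\le d^{o(1)}\mathcal P^*$ w.h.p. on the planted population.*

*Proof.* Theorem 5.3 gives (b). With $x=\Phi\ln d$, it also gives the upper bound in (c), for every $(\varepsilon,\delta)$-DP mechanism.

For the rest, put $N=\bar\varepsilon n$, $L=\ln((\ln d)/\delta)$ and $r=\lceil N/\ln^2(N/\delta)\rceil$. By (9), $r\ge Nd^{-o(1)}$. For large $d$ we also have $\ln(N/\delta)\le2N^{1/4}$, so $r\ge L^2/4\ge\log_2(5/\delta)$.

The noise widths satisfy $w_r=O(\sqrt n)$ and
$$w_J=O\big(1+L\sqrt{(\ln d)/\bar\varepsilon}\big)=O\big(1+\sqrt{n\ln d}/L\big).$$
Since $L\to\infty$, we get $g=\lceil w_r+2w_J+1\rceil=o(\sqrt{n\ln d})$. By Lemma 4.2 and Markov's inequality, w.h.p.
$$Y_{t,g}\le d^{o(1)}(\mathcal E+1/d)=o(k).$$

Under the hypothesis of (a), this is also at most $r/4$, and Theorem 4.1(a) applies. Under that of (c), Theorem 4.1 gives $\mathcal P\ge d^{-o(1)}\min\{1,N/\mathcal E\}$ w.h.p. This suffices unless $k/d>N/\mathcal E$. In that case $k^2/d\ge d^c$, so a uniformly random $k$-set has $\mathcal P\ge k/(2d)$ w.h.p. □

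### 6.2 DISCUSSION AND ADDITIONAL RESULTS

**Fixed frequencies.** Fix $p$, $q$ and $\varepsilon$, and let $k=d^{\alpha+o(1)}$ with $0<\alpha\le1$. Write $\mathrm{KL}$ for binary relative entropy. Let $y\in(q,p)$ solve $\mathrm{KL}(y\|p)=\alpha\,\mathrm{KL}(y\|q)$, and put $n^*=\ln d/\mathrm{KL}(y\|q)$. For $\alpha=1$, the denominator is the Chernoff information of $p$ and $q$.

**Corollary 6.2.** *If $n=\lceil\gamma n^*\rceil$ for a fixed $\gamma>1$ and $\delta=n^{-2}$, then **WG** w.h.p. outputs exactly $S^*$. If $n\le\gamma n^*$ for a fixed $\gamma<1$ and $n\delta\to0$, then every $(\varepsilon,\delta)$-DP mechanism has $\mathbb E\mathcal P\le k/d+o(1)$ on the planted population.*

*Proof.* By Cramér's theorem, for $n\sim\gamma n^*$ the two terms of (1) at $t=\lceil yn\rceil$ are $d^{\alpha(1-\gamma)+o(1)}$ and $d^{1-\gamma+o(1)}$. For smaller $n$, these expressions are lower bounds. Any other threshold leaves one of the two terms at least as large. Thus $\mathcal E\le d^{-\Omega(1)}$ in the first case and $\mathcal E\ge d^{\Omega(1)}$ in the second. Apply Theorems 6.1(a) and 5.3. □

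The value $n^*$ is also the threshold for exact recovery without privacy. Below it, w.h.p. some element outside $S^*$ has a larger count than one inside, so the most probable $k$-set given the data is wrong. In the example of Section 1, $n^*\approx48.99\ln k$.

**Very large $k$.** Fix $n$, $p$ and $q$, and let $d=2k\to\infty$. Then $\mathcal E=\Omega(k)$. By (8), reaching $\mathbb E\mathcal P\ge1/2+n\delta+\Omega(1)$ requires $\varepsilon=\Omega(k)$. With a fixed number of users, the budget must grow linearly in $k$ despite the gap.

**Weak signals.** Fix $\varepsilon$, let $\delta=n^{-2}$ and $n\le d^{O(1)}$, and let $p$ either be fixed or tend to 0. For constants $0<\eta<\alpha\le1$ and $\zeta>0$, suppose
$$k=d^{\alpha+o(1)},\qquad np=d^{\eta+o(1)},\qquad n\Delta=\zeta\sqrt{2np(1-p)\ln d}.$$
Define $\zeta_\eta=\sqrt{1-\eta}+\sqrt{\alpha-\eta}$.

**Corollary 6.3.** *If $\zeta>\zeta_\eta$, then **WG** has $\mathcal P\to1$ in probability on every $(p,q)$-population. If $\zeta<\zeta_\eta$, then every $(\varepsilon,\delta)$-DP mechanism has $\mathbb E\mathcal P\le k/d+o(1)$ on some $(p,q)$-population.*

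*Proof.* Write a count as $nq+x\sqrt{2np(1-p)\ln d}$. For $0\le x\le\zeta$, the normal approximation for moderate binomial deviations shows that the two terms of (1) at this threshold are $d^{\alpha-(\zeta-x)^2+o(1)}$ and $d^{1-x^2+o(1)}$.

If $\zeta>\zeta_\eta$, some $x$ makes both exponents smaller than $\eta$. Take $r=\lceil np/\ln^2d\rceil$. Then $g=O(\sqrt{np})$ suffices in Theorem 4.1, and this margin moves $x$ by $o(1)$. So $Y_{t,g}\le d^{\eta-\Omega(1)}$ w.h.p., and Theorem 4.1(a) applies.

If $\zeta<\zeta_\eta$, some $x$ makes both exponents larger than $\eta$, so $\mathcal E\ge d^{\eta+\Omega(1)}$. For fixed $p$, apply Theorem 5.3 and take the worst $S^*$.

For $p\to0$, choose a constant $p_0\in(0,1/2)$ with $\zeta/\sqrt{1-p_0}<\zeta_\eta$. Make each user *active* with probability $p/p_0$. Active users follow the planted population with frequencies $p_0$ and $p_0q/p=p_0-o(1)$, and the others have empty records. For each $S^*$, this is a $(p,q)$-population.

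Condition on the number of active users, which is $(1+o(1))np/p_0$ w.h.p. The mechanism is $(\varepsilon,\delta)$-DP as a function of their records. Their instance has the same $\eta$ and signal parameter $\zeta/\sqrt{1-p_0}+o(1)$, so the case of fixed $p$ applies. □

At $\eta=0$, the formula for $\zeta_\eta$ gives the non-private boundary for exact recovery. At $\eta=\alpha$, it gives the one for almost full recovery [12, 13]. The private boundary moves from the first to the second as the counts grow.

**Comparison with earlier methods.** For $\zeta_\eta<\zeta<\zeta_{\eta/2}$, **WG** recovers almost all of $S^*$. The next result shows that the earlier methods recover almost none of it. Here $\bar k$ is the largest rank they may select.

**Theorem 6.4.** *In the setting of Corollary 6.3, let $p$ be fixed, $\zeta<\zeta_{\eta/2}$ and $k\le\bar k\le d/2$. On the planted population, **TS**, StableTopK with adaptive $k$, and LD all have $\mathcal P\to0$ in probability.*

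*Proof.* By Stirling's formula, the expected number of elements at the count with coordinate $x$ is
$$d^{\max\{1-x^2,\ \alpha-(\zeta-x)^2\}-\eta/2+o(1)}.$$
For a small constant $c>0$, this is $d^{\Omega(1)}$ uniformly on $-c\le x\le\zeta+c$. By independence, w.h.p. every count in this range occurs.

W.h.p. only $o(d)$ elements lie below the range, and only $o(k)$ elements of $S^*$ lie above it. So every top-$j$ set with $j\le\bar k$ and $h_j-h_{j+1}\ge2$ contains $o(k)$ elements of $S^*$. The tests in **TS** and StableTopK accept any other top-$j$ set with total probability at most $\delta$.

LD uses a budget $\varepsilon_0=O(k^{-1/2})$ per round. Its stopping symbol has score $h_{\bar k+1}+1+\ln(\bar k/\delta)/\varepsilon_0$. It therefore outputs any element at all with probability at most $\delta e^{\varepsilon_0(h_1-h_d)}$. W.h.p. $h_1-h_d=O(\sqrt{n\ln d})=o(\sqrt k)$, so this probability tends to 0. □

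## 7 CONCLUSION

A gap in the population helps a private mechanism only once the number of misplaced elements falls to about $\bar\varepsilon n$. For fixed frequencies and constant $\varepsilon$, this happens, to first order, just when the counts separate. Waiting for stability, as proposed in [3], is then optimal even for partial recovery. For weak signals, a wide gap succeeds strictly earlier and attains the optimal threshold.

Our bounds match up to $d^{o(1)}$, so they do not describe the critical window, and we have not evaluated the algorithm experimentally. When $n=\Theta(\log d)$ and $\delta$ is polynomially small in $d$, the lower bound still holds, but the sharp constant remains open.
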